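# Deterministic linear time 2-means clustering and its dependence on dimension and accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabharwal and Sen [Comput. Geom. 32 (2005) 159–172] found a $(1+\varepsilon)$-approximate 2-means clustering of $n$ points in $\mathbb R^d$, with constant probability, in time $(1/\varepsilon)^{O(1/\varepsilon)}(d/\varepsilon)^dn$. Later algorithms removed the factor $(d/\varepsilon)^d$ but kept a dependence $2^{\tilde O(1/\varepsilon)}$ on the accuracy. We give a deterministic algorithm that runs in time $O(nd/\varepsilon+1.202^{1/\varepsilon}n)$ in every dimension. When $d\to\infty$ and $\varepsilon d\to0$, it runs in time $(\varepsilon d)^{-(1/2+o(1))d}\,n$, and we prove that the constant $1/2$ is optimal under the randomized Gap Strong Exponential Time Hypothesis.

The algorithm encloses the scaled centroid differences of all partitions in one ellipsoid. A covering of this ellipsoid gives a set of lines, and the problem on each line is solved without sorting or sampling.

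## 1. Introduction

In $k$-means clustering, a point set is divided into $k$ groups so that the points lie close to the means of their groups. Already for $k=2$ the problem is NP-hard when the dimension is part of the input. We study how the time needed to approximate this case depends on dimension and accuracy together.

For a finite multiset $S\subset\mathbb R^d$, let $C(S)$ be its centroid, and let $\Delta(S)=\sum_{x\in S}\|x-C(S)\|^2$.

**Definition 1.1** (*2-means clustering*). Let $P$ be a multiset of $n\ge2$ points in $\mathbb R^d$. A partition $\Pi=(P_1,P_2)$ of $P$ into nonempty parts has cost $\Delta(\Pi)=\Delta(P_1)+\Delta(P_2)$. The least such cost is denoted by $\Delta_O$. Equivalently, $\Delta_O=\min_{c_1,c_2}\sum_{p\in P}\min_i\|p-c_i\|^2$.

**Definition 1.2** (*Approximate clustering*). A partition, or a pair of centers, is $(1+\varepsilon)$-approximate if its cost is at most $(1+\varepsilon)\Delta_O$.

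Throughout, $0<\varepsilon\le1/2$. Our running times count arithmetic operations, comparisons and square roots on real numbers.

### 1.1. Our results

Matoušek [19] gave a deterministic algorithm with running time $\varepsilon^{-O(d)}n\log n$ in fixed dimension. Sabharwal and Sen [22] reached linear time by random sampling, and Har-Peled and Mazumdar [14] did so with coresets. Kumar, Sabharwal and Sen [16] obtained linear time in every dimension.

The best published bound in arbitrary dimension is the randomized $O(nd+d\,\varepsilon^{-O(1)})+2^{\tilde O(1/\varepsilon)}$ of Feldman, Monemizadeh and Sohler [12]. Recent accounts are [8,15]. The latter notes that standard reductions exclude time $2^{(1/\varepsilon)^{1-\beta}}\mathrm{poly}(n,d)$, for each $\beta>0$, under a weak form of the Exponential Time Hypothesis. Deterministically, Cohen-Addad, Saulpic and Schwiegelshohn [9] achieve $2^{\varepsilon^{-O(1)}}\mathrm{poly}(nd)$. One can also project onto $O(1/\varepsilon)$ principal components [7] and apply [19], which takes time $(1/\varepsilon)^{O(1/\varepsilon)}n\log n$ after a singular value decomposition.

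Put

$$m=\min\Big\{d,\frac1{e\varepsilon}\Big\},\qquad \Lambda(d,\varepsilon)=(\varepsilon m)^{-m/2}=\max_{0<x\le d}(\varepsilon x)^{-x/2}.$$

Our algorithm is deterministic and runs in time

$$O(nd/\varepsilon)+\varepsilon^{-O(\sqrt m)}\,\Lambda(d,\varepsilon)\,n$$

(Theorem 4.5). This has three consequences.

- Since $e^{1/(2e)}=1.20194\ldots$, the time is $O(nd/\varepsilon+1.202^{1/\varepsilon}n)$ in every dimension. For example, the ratio $1+1/\log_2n$ is reached in time $O(nd\log n+n^{1.27})$.
- With randomization, the time becomes $O(nd+d\,\varepsilon^{-O(1)}+1.202^{1/\varepsilon})$ (Corollary 4.6).
- If $d\to\infty$ and $\varepsilon d\to0$, the time is $(\varepsilon d)^{-(1/2+o(1))d}n$, which is $2^{o(1/\varepsilon)}n$. Under randomized Gap-SETH, the constant $1/2$ cannot be lowered, whatever the rate at which $\varepsilon d$ tends to zero, subject to a mild regularity condition (Theorem 5.6).

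We do not claim that the base $e^{1/(2e)}$ is optimal among all algorithms. For small fixed $d$, the factor $\varepsilon^{-O(\sqrt m)}$ matters, and we claim no gain over coreset methods.

## 2. Preliminaries

Translate $P$ so that $C(P)=0$. Let $G=\sum_{p\in P}pp^{\mathsf T}$ be its scatter matrix, and let $T=\operatorname{tr}G$. For a positive semidefinite matrix $M$, write $\operatorname{tail}(M)=\operatorname{tr}M-\lambda_{\max}(M)$.

### 2.1. The vector of a partition

For a partition $\Pi$ with $|P_i|=n_i$, define

$$y(\Pi)=\sqrt{n_1n_2/n}\,\big(C(P_1)-C(P_2)\big).$$

The next facts are standard in the spectral approach to clustering [7,10].

**Lemma 2.1.** *Let $y=y(\Pi)$. Then $\Delta(\Pi)=T-\|y\|^2$. After projection onto a unit vector $u$, the cost of $\Pi$ is $u^{\mathsf T}Gu-\langle y,u\rangle^2$, and this lies in $[0,\Delta(\Pi)]$. Consequently $\langle y,v\rangle^2\le v^{\mathsf T}Gv$ for all $v$, and $\Delta(\Pi)\ge\operatorname{tail}(G)$.*

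**Proof.** We have $T=\Delta(\Pi)+\sum_in_i\|C(P_i)\|^2$ and $\sum_in_iC(P_i)=0$, which give the first identity. Apply it to the projected points, noting that projection does not increase distances. Finally, $v=y$ gives $\|y\|^2\le\lambda_{\max}(G)$. □

We call $\langle y(\Pi),u\rangle^2$ the *gain* of $\Pi$ along $u$.

### 2.2. Covering a ball

We use a theorem of Rogers.

**Lemma 2.2** [21]. *For $b\ge1$ and $A\ge1$, a ball of radius $A$ in $\mathbb R^b$ can be covered by $O(b^{5/2}A^b)$ unit balls, with an absolute implied constant.*

Greedy set cover makes this constructive; compare [20].

**Lemma 2.3.** *For $0<\zeta\le1$, one can compute deterministically, in time $(2Ab/\zeta)^{O(b)}$, a set of at most $(2Ab/\zeta)^{O(1)}A^b$ points such that every $x\in\mathbb R^b$ with $\|x\|\le A$ is within distance $1+\zeta$ of one of them.*

**Proof.** Take a grid whose cells have diameter $\zeta/4$. We cover the grid points of norm at most $A+\zeta/4$ by balls of radius $1+\zeta/2$ centered at grid points of norm at most $A+2$. Moving the centers of Lemma 2.2 to the grid gives such a cover of size $O(b^{5/2}A^b)$. The greedy algorithm loses a factor $O(b\log(2Ab/\zeta))$. Enlarging the radii to $1+\zeta$ covers the whole ball. □

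## 3. The algorithm

Following [22], we reduce the problem to one-dimensional problems on a set of lines. By Lemma 2.1, we want to maximize $\|y(\Pi)\|^2$. Measuring the gain along a line loses exactly the squared distance from $y(\Pi)$ to that line.

The vectors $y(\Pi)$ all lie in the ellipsoid defined by $G$. Apart from the longest one, its squared semi-axes sum to at most $\Delta_O$. We therefore cover an ellipsoid of bounded trace, where [22] covers all directions. The following definition says what we need to know about $G$. Set

$$\ell=\lceil1/\varepsilon\rceil+1,\qquad \zeta=\varepsilon^2/36,\qquad h=\min\{d-1,\ell\}.$$

**Definition 3.1** (*Envelope*). An envelope of $P$ consists of orthonormal vectors $a_0,\dots,a_h$, numbers $\mu_1\ge\dots\ge\mu_h\ge0$ and a number $\tau$ such that

$$\sum_{i=1}^h\mu_i\le\tau\le(1+\zeta)\operatorname{tail}(G),\tag{1}$$

$$v^{\mathsf T}Gv\le\sum_{i=1}^h\mu_i\langle v,a_i\rangle^2+\frac\tau\ell\|v^\perp\|^2\quad\text{for all }v\perp a_0.\tag{2}$$

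Here $v^\perp$ is the component of $v$ orthogonal to all the $a_i$.

The algorithm consists of the procedures in Figs. 1 and 2.

> **Algorithm TwoMeans**$(P,\varepsilon)$
>
> 1. If $T=0$, return any partition. Otherwise compute an envelope and the coordinates $\langle p,a_i\rangle$. Let $\rho=\tau/\ell$, and let $r$ be the number of indices with $\mu_i>\rho$.
> 2. Cut $1,\dots,r$ into consecutive blocks $I_1,\dots,I_J$ of size $b=\lceil\sqrt r\rceil$, the last possibly shorter. For each block:
>    - (a) Let $\nu_j=\max_{i\in I_j}\mu_i$. Apply Lemma 2.3 in $\operatorname{span}\{a_i:i\in I_j\}$, with $A=\sqrt{\nu_j/\rho}$, to obtain a set $K_j$.
>    - (b) Let $K_j'$ be the union of the sets $\sqrt{\rho w}\,K_j$ over all multiples $w\in(0,2]$ of $\zeta/b$.
> 3. Let $\mathcal Y$ consist of the unit vectors $c/\|c\|$, where $c=i\zeta\sqrt T\,a_0+c_1+\dots+c_J$ with $1\le i\le\lceil1/\zeta\rceil$ and $c_j\in K_j'$.
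> 4. For each $u\in\mathcal Y$, call SplitLine on the numbers $\langle p,u\rangle$.
> 5. Return the partition with the largest reported gain.

Fig. 1. The reduction to lines.

> **Algorithm SplitLine**$(z_1,\dots,z_n)$, where $\sum_iz_i=0$
>
> 1. Let $Z=\sum_iz_i^2$ and $\sigma=\zeta\sqrt{\zeta Z/n}$. If $Z=0$, return any partition, with gain $0$.
> 2. For $j=0,1,\dots$, form $L_j=\{i:z_i>j\sigma\}$ by scanning the previous list, and stop when it is empty. For each nonempty $L_j$, record the gain $n(\sum_{i\in L_j}z_i)^2/(|L_j|(n-|L_j|))$ of splitting it off.
> 3. Do the same for $-z_1,\dots,-z_n$.
> 4. Return the best split and its gain.

Fig. 2. The one-dimensional procedure.

Three ingredients are adapted from elsewhere. The envelope comes from a variant of Frequent Directions [13,17]. Covering an ellipsoid block by block is the method of Dumer, Pinsker and Prelov [11]; see also [2]. Searching a net of directions in a low-rank approximation has been used for other quadratic problems [4].

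## 4. Proof of correctness

### 4.1. Reduction to lines

We first compute an envelope in linear time, without exact eigenvectors.

**Lemma 4.1.** *The numbers $\mu_i,\tau$ of an envelope, and all coordinates $\langle p,a_i\rangle$, can be computed deterministically in time $O(nd/\varepsilon)+n\varepsilon^{-O(1)}$.*

**Proof.** Put $\kappa=\zeta/10$. We first find a $d\times(h+1)$ matrix $U$ with orthonormal columns, a positive semidefinite matrix $M$ and a number $\beta\ge0$ such that

$$0\preceq G-UMU^{\mathsf T}\preceq\beta I,\qquad \operatorname{tail}(M)+(1-2\kappa)\ell\beta\le\operatorname{tail}(G).\tag{3}$$

If $d\le\ell+1$, take $U=I$, $M=G$ and $\beta=0$. Otherwise start from $M=0$ and insert the points one at a time, keeping $M$ singular.

To insert $p$, change basis by a Householder reflection so that the last row and column of $M$ vanish. Replace the last column of $U$ by the normalized component of $p$ orthogonal to the other columns, if that component is nonzero. Then add $(U^{\mathsf T}p)(U^{\mathsf T}p)^{\mathsf T}$ to $M$. This adds exactly $pp^{\mathsf T}$ to $UMU^{\mathsf T}$.

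Suppose that $M$ now has least eigenvalue $\lambda>0$. We know that $1/\operatorname{tr}M^{-1}<\lambda\le(\ell+1)/\operatorname{tr}M^{-1}$. Bisection with tests of positive definiteness therefore finds $\delta$ with

$$\delta<\lambda\le\big(1+\kappa/(\ell+1)\big)\delta.$$

Let $M'=M-\delta I$, and let $x=(M'^{-1})_{jj}$ be the largest diagonal entry of its inverse. Then $x\ge1/((\ell+1)(\lambda-\delta))\ge1/(\kappa\delta)$. Replace $M$ by $M'-e_je_j^{\mathsf T}/x$. This matrix is positive semidefinite by Cauchy–Schwarz, and it annihilates $M'^{-1}e_j$. The part removed is positive semidefinite, with trace at least $(\ell+1)\delta$ and norm at most $(1+\kappa)\delta$. Each insertion takes time $O(d\ell)+\ell^{O(1)}$.

Let $\beta$ be $1+\kappa$ times the sum of all the values $\delta$ used, and let $E=G-UMU^{\mathsf T}$. Then $0\preceq E\preceq\beta I$ and $\operatorname{tr}E\ge(1-\kappa)(\ell+1)\beta$. Since $\operatorname{tail}(G)\ge\operatorname{tail}(M)+\operatorname{tr}E-\beta$, we obtain (3).

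From now on we work in the coordinates given by $U$. If $M=0$, choose $a_0$ arbitrarily. Otherwise put $s=\lceil(\ell+1)/\kappa\rceil$, and let $a_0$ be the normalized nonzero vector $M^se_j$ with the largest Rayleigh quotient. Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $M$. Some $e_j$ has squared inner product at least $1/(\ell+1)$ with a top unit eigenvector. Using $(1-x)x^{2s-1}\le1/(2s)$ on $[0,1]$, we get

$$\lambda_0-a_0^{\mathsf T}Ma_0\le(\ell+1)\sum_{i\ge1}(\lambda_0-\lambda_i)(\lambda_i/\lambda_0)^{2s}\le\kappa\operatorname{tail}(M).$$

So the restriction $M_0$ of the quadratic form $M$ to $a_0^\perp$ has trace at most $(1+\kappa)\operatorname{tail}(M)$.

A Jacobi rotation that annihilates the largest off-diagonal entry of $M_0$ multiplies the sum of squared off-diagonal entries by at most $1-\ell^{-2}$. After $\ell^{O(1)}$ rotations we have a basis $a_1,\dots,a_h$ in which the off-diagonal part has norm at most $\kappa\operatorname{tr}M_0/\ell$. Add this amount to the diagonal entries, sort them, and call the results $\mu_i'$. Then $M_0\preceq\operatorname{diag}(\mu_i')$ and $\sum_i\mu_i'\le(1+\kappa)^2\operatorname{tail}(M)$.

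By (3), the numbers $\mu_i=\mu_i'+\beta$ and $\tau=\sum_i\mu_i'+\ell\beta$ satisfy (1) and (2). The coordinates of each point take time $O(d\ell+\ell^2)$. □

Next we show that every partition, optimal or not, has a good line.

**Lemma 4.2.** *For every partition $\Pi$, with $y=y(\Pi)$ and $\Delta=\Delta(\Pi)$, some $u\in\mathcal Y$ satisfies*

$$\|y\|^2-\langle y,u\rangle^2\le(1/\ell+13\zeta)\Delta.$$

**Proof.** Write $y=y_0a_0+y'$ with $y'\perp a_0$. After exchanging the clusters if necessary, $0\le y_0\le\sqrt T$. Lemma 2.1 and (1) give $\tau\le(1+\zeta)\Delta$. We claim that some $c'\in K_1'+\dots+K_J'$ satisfies

$$\|y'\|^2\le\tau,\qquad\|y'-c'\|^2\le(1+\zeta)^3\rho.\tag{4}$$

An empty sum means $\{0\}$.

If $\tau=0$, then $y'=0$ and $J=0$, and (4) holds. Otherwise let $Q$ be the operator on $a_0^\perp$ with eigenvalue $\mu_i$ on $a_i$ for $i\le r$, and eigenvalue $\rho$ on the remaining directions. By Lemma 2.1 and (2), $\langle y',v\rangle^2\le v^{\mathsf T}Qv$ for all $v\perp a_0$. Taking $v=Q^{-1}y'$ gives $y'^{\mathsf T}Q^{-1}y'\le1$. As $\|Q\|\le\tau$, the first part of (4) follows.

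Let $y^{(j)}$ be the component of $y'$ in block $j$, and let $y''=y'-\sum_jy^{(j)}$. Put $w_j=\|y^{(j)}\|^2/\nu_j$. Then

$$\|y''\|^2/\rho+\sum_jw_j\le1.$$

Round each $w_j$ up to a positive multiple $\hat w_j$ of $\zeta/b$. The vector $y^{(j)}/\sqrt{\rho\hat w_j}$ has norm at most $\sqrt{\nu_j/\rho}$. Hence some $c_j\in K_j'$ has $\|y^{(j)}-c_j\|^2\le(1+\zeta)^2\rho\hat w_j$. There are $J\le b$ blocks, so rounding adds at most $\zeta$ in total. Summing over the blocks and adding $\|y''\|^2$ proves (4). In particular,

$$\|y'-c'\|\le(1+\zeta)^2\sqrt{\Delta/\ell}\le(\ell^{-1/2}+3\zeta)\sqrt\Delta.$$

Let $c_0$ be the least positive multiple of $\zeta\sqrt T$ that is at least $y_0$, and put $c=c_0a_0+c'$. If $T\le4\Delta$, then

$$\|y-c\|\le\|y'-c'\|+2\zeta\sqrt\Delta.$$

If $T>4\Delta$, then $y_0^2=T-\Delta-\|y'\|^2\ge T-3\Delta>T/4$. Thus $\alpha=y_0/c_0$ lies in $[1-2\zeta,1]$, and

$$\|y-\alpha c\|=\|\alpha(y'-c')+(1-\alpha)y'\|\le\|y'-c'\|+3\zeta\sqrt\Delta.$$

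In both cases $y$ is within distance $(\ell^{-1/2}+6\zeta)\sqrt\Delta$ of the line spanned by $c$. Squaring gives the lemma. □

The trace bound (1) controls the number of lines.

**Lemma 4.3.** *The size of $\mathcal Y$, and the time to list it in the coordinates $a_0,\dots,a_h$, are at most $\varepsilon^{-O(\sqrt m)}\Lambda(d,\varepsilon)$.*

**Proof.** We may assume $r\ge1$. We have $J\le b=O(\sqrt m)$ and $1<\nu_j/\rho\le\ell$. By Lemma 2.3, the sets $K_j'$ are built in time $\varepsilon^{-O(\sqrt m)}$, and

$$|\mathcal Y|\le\varepsilon^{-O(\sqrt m)}\prod_j(\nu_j/\rho)^{|I_j|/2}.$$

The factor for $j=1$ is at most $\ell^{b/2}=\varepsilon^{-O(\sqrt m)}$. For $j\ge2$, the number $\nu_j$ is at most each $\mu_i$ of the preceding block. By the inequality of arithmetic and geometric means, the remaining factors have product at most

$$\prod_{i\le r}\Big(\frac{\mu_i}\rho\Big)^{1/2}\le\Big(\frac\ell r\Big)^{r/2}\le(1+2\varepsilon)^{\ell/2}(\varepsilon r)^{-r/2}=O(\Lambda(d,\varepsilon)).\qquad\square$$

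### 4.2. Solving the problem on a line

A small displacement of the threshold changes the cost only slightly, as with the near pairs of [19]. Evenly spaced thresholds therefore suffice, and their lists are short in total.

**Lemma 4.4.** *SplitLine returns a $(1+5\zeta)$-approximate partition of $z_1,\dots,z_n$ in time $O(n\zeta^{-3/2})$.*

**Proof.** Assume $Z>0$. By Cauchy–Schwarz, the lists have total length at most

$$n+\sum_i|z_i|/\sigma\le n+\sqrt{nZ}/\sigma=n+n\zeta^{-3/2}.$$

This bounds the time.

Let the optimal cost be $Z-g$, attained with centroids $c_1>c_2$. If $g\le\zeta Z$, every partition costs at most $Z\le(Z-g)/(1-\zeta)$, which is good enough. Otherwise $\zeta Z<g\le n(c_1-c_2)^2/4$, so $\sigma\le\zeta(c_1-c_2)/2$.

By symmetry, assume that $t=(c_1+c_2)/2\ge0$. Let $j\sigma$ be the largest multiple of $\sigma$ not exceeding $t$. The list $L_j$ is nonempty, so it is tested. Assign $L_j$ to $c_1$ and the other points to $c_2$. A point assigned to its farther center lies within $\sigma$ of $t$. Its cost therefore grows by a factor of at most $((1+\zeta)/(1-\zeta))^2\le1+5\zeta$. Replacing the centers by centroids does not increase the cost. □

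The two parts combine to give our main result.

**Theorem 4.5.** *TwoMeans deterministically computes a $(1+\varepsilon)$-approximate 2-means clustering of $n$ points in $\mathbb R^d$ in time*

$$O(nd/\varepsilon)+\varepsilon^{-O(\sqrt m)}\Lambda(d,\varepsilon)\,n.$$

*This is always $O(nd/\varepsilon+1.202^{1/\varepsilon}n)$. If $d\to\infty$ and $\varepsilon d\to0$, it is $(\varepsilon d)^{-(1/2+o(1))d}n$.*

**Proof.** Let $y$ be the vector of an optimal partition, and take $u$ from Lemma 4.2. The optimal cost of the projection onto $u$ is at most $\Delta_O$. By Lemma 4.4, the gain reported for $u$ is at least

$$\langle y,u\rangle^2-5\zeta\Delta_O\ge\|y\|^2-(1/\ell+18\zeta)\Delta_O\ge\|y\|^2-\varepsilon\Delta_O.$$

The last step uses $1/\ell\le\varepsilon/(1+\varepsilon)\le\varepsilon-\varepsilon^2/2$. For the returned partition $\Pi$, the value $\|y(\Pi)\|^2$ is at least its reported gain. Lemma 2.1 now gives $\Delta(\Pi)\le(1+\varepsilon)\Delta_O$.

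Each line takes time $n\varepsilon^{-O(1)}$, including the projection. Lemmas 4.1 and 4.3 give the running time. For the last two claims, use $\Lambda\le e^{1/(2e\varepsilon)}$ and, respectively, $\sqrt d\log(1/\varepsilon)=o(d\log(1/(\varepsilon d)))$. □

A known coreset separates $n$ from the exponential term.

**Corollary 4.6.** *With constant probability, a $(1+\varepsilon)$-approximate clustering can be found in time $O(nd)+d\,\varepsilon^{-O(1)}+\varepsilon^{-O(\sqrt m)}\Lambda(d,\varepsilon)$.*

**Proof.** Seeding by $k$-means++ [3] gives a constant-factor solution, with constant probability, in time $O(nd)$. Given this solution, sensitivity sampling draws $\varepsilon^{-O(1)}$ weighted points that, with constant probability, preserve the cost of every pair of centers within a factor $1\pm\varepsilon^2/10$ [5, Theorem 1]. The sampling takes time $O(nd)+\varepsilon^{-O(1)}$.

Lemma 2.1 and Section 4.1 hold for weighted points, with sizes replaced by total weights and $pp^{\mathsf T}$ multiplied by the weight of $p$. Run TwoMeans on the sample with accuracy $\varepsilon-\varepsilon^2$, solving each line exactly by sorting. Return the two centroids. They are $(1+\varepsilon)$-approximate for $P$, and $\Lambda(d,\varepsilon-\varepsilon^2)=O(\Lambda(d,\varepsilon))$. □

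**Remark 4.1.** Since Lemma 4.2 applies to every partition, Theorem 4.5 also holds when the two cluster sizes are prescribed. On each line, the best cluster of size $s$ consists of the $s$ largest or the $s$ smallest values, and linear time selection finds it.

## 5. Optimality of the exponent

We use the following hypothesis [1,18], read in the machine model of the clustering algorithm. Apart from $n,d,\varepsilon$ and $\Delta_O$, the notation of this section is local.

**Definition 5.1** (*Randomized Gap-SETH*). For every $\delta>0$ there are $k$ and $\gamma>0$ with the following property. No bounded-error algorithm running in time $O(2^{(1-\delta)N})$ distinguishes satisfiable $k$-CNF formulas on $N$ variables from *$\gamma$-unsatisfiable* ones, in which every assignment violates at least a $\gamma$ fraction of the clauses.

The reduction stores about $\log_2q$ variables in each coordinate of a direction. It then perturbs a Gaussian distribution so that a direction storing a satisfying assignment gains an extra $\Omega(q^{-2})$. The total cost per point is $O(d)$, so accuracy $\varepsilon\approx1/(dq^2)$ decides a formula with about $\frac d2\log_2\frac1{\varepsilon d}$ variables.

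### 5.1. Clustering a distribution

For a random vector $X$, let $\operatorname{opt}(X)=\inf_{c_1,c_2}\mathbb E\min_i\|X-c_i\|^2$. This quantity can be expressed through a direction and a threshold.

**Lemma 5.1.** *If $\mathbb EX=0$ and $\mathbb E\|X\|^2<\infty$, then*

$$\operatorname{opt}(X)=\mathbb E\|X\|^2-\sup_{\|u\|=1,\ t\in\mathbb R}\Big(\big(\mathbb E|\langle X,u\rangle-t|\big)^2-t^2\Big).$$

**Proof.** Write the centers as $a\pm ru$ with $r\ge0$, and put $t=\langle a,u\rangle$. Their cost is

$$\mathbb E\|X\|^2+\|a\|^2+r^2-2r\,\mathbb E|\langle X,u\rangle-t|.$$

For given $u$ and $t$, it is least at $a=tu$ and $r=\mathbb E|\langle X,u\rangle-t|$. □

For a Gaussian, the threshold zero is strictly best. We need a quantitative form of this classical fact.

**Lemma 5.2.** *Let $g$ be standard normal, and let $\psi(t)=\mathbb E|g-t|$. There is $c_0>0$ such that, for all $t$,*

$$\psi(t)^2-t^2\le\psi(0)^2-c_0\min\{t^2,1\}.$$

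**Proof.** Let $\Phi$ be the distribution function of $g$, and let $f(t)=\psi(t)^2-t^2$. We have $\psi'=2\Phi-1$ and $\psi=t\psi'+2\Phi'$. The function $f$ is even, and $f''(0)=4/\pi-2<0$. It therefore suffices to show that $f'(t)<0$ for $t>0$.

With $\lambda=\Phi'/(1-\Phi)$, substitution gives

$$f'(t)=(1-\psi'(t)^2)\big(\lambda(t)-\lambda(-t)-2t\big).$$

This is negative because $\lambda'(x)=1-\operatorname{Var}(g\mid g>x)<1$ for all $x$. □

### 5.2. From formulas to point sets

Fix $\gamma>0$ and positive integers $k,K,w$. Constants in this subsection may depend on these four numbers only. Let $D\ge2$ and $L\ge1$, and put $q=2^{(w+1)L}$.

We consider $k$-CNF formulas with $(D-1)Lw$ variables and at least as many clauses, in which each variable occurs at most $K$ times. Constant clauses and unused variables are allowed. The first step turns such a formula into a trigonometric polynomial.

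**Lemma 5.3.** *In time polynomial in the size of the formula, one can construct*

$$\Psi(\theta)=\kappa_0+\sum_{j\ge1}\kappa_j\cos(\langle\omega_j,\theta\rangle+b_j),\qquad\theta\in\mathbb R^D,$$

*with the following properties.*

1. *We have $|\kappa_0|=O(1)$ and $\kappa_j>0$ for $j\ge1$. Each $\omega_j$ has between $1$ and $k$ nonzero entries, and $\|\omega_j\|=O(q)$. For each coordinate $i$, the sum of the $\kappa_j$ with $\omega_{j,i}\ne0$ is $O(1/D)$.*
2. *If the formula is $\gamma$-unsatisfiable, then $\Psi\le0$ everywhere.*
3. *If it is satisfiable, then $\Psi(\theta)\ge\gamma/2$ for some $\theta\in[0,2]^D$ with $\|\theta\|^2=D$.*

**Proof.** Put $B=2^{w+1}$. The arcs $J_a=[2a/B,(2a+1)/B]$, for $0\le a<2^w$, are disjoint closed subsets of $\mathbb R/\mathbb Z$. For each $s\le w$, fix a trigonometric polynomial $\beta_s:\mathbb R/\mathbb Z\to[0,1]$ that is within $\gamma/2$ of the $s$th bit of $a$ on every $J_a$. A Fejér mean of a continuous extension will do.

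Index the variables by triples $(i,l,s)$ with $i<D$, $l\le L$ and $s\le w$. Set them to true independently, with probabilities $\beta_s(B^{l-1}\theta_i)$. Let $\Psi(\theta)$ be the expected fraction of satisfied clauses, minus $1-\gamma$. Property 2 is immediate.

Each clause expands into $O(1)$ terms, with coefficients of order at most the reciprocal of the number of clauses. Each coordinate is involved in at most $KLw$ clauses. This gives property 1.

Given a satisfying assignment, let $a_{il}$ be the integer whose bits are the values of the variables $(i,l,\cdot)$. Put $\theta_i=\sum_l2a_{il}B^{-l}\in[0,1)$ for $i<D$, and put $\theta_D=0$. Then $B^{l-1}\theta_i\in J_{a_{il}}$ modulo $1$. Every clause is thus satisfied with probability at least $1-\gamma/2$, and $\Psi(\theta)\ge\gamma/2$.

It remains to adjust the norm. Add $1$ to $\theta_1,\dots,\theta_{D-1}$ in turn, for as long as $\|\theta\|^2$ stays at most $D$. Each addition raises the squared norm by less than $3$. If all are made, it is at least $D-1$. So the final deficit is below $3$, and a choice of $\theta_D\in[0,2]$ removes it. None of these changes affects $\Psi$. □

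The second step realizes $\Psi$ as a clustering gain. It writes a cosine as an average of hinge functions, a device from ridge approximation [6].

**Lemma 5.4.** *There are a symmetric random vector $X\in\mathbb R^{D+1}$ with $\mathbb E\|X\|^4=O(D^2)$, a number $V=O(D)$ and a constant $c>0$ such that:*

- *if the formula is satisfiable, then $\operatorname{opt}(X)\le V-c/q^2$;*
- *if it is $\gamma$-unsatisfiable, then $\operatorname{opt}(X)\ge V$.*

**Proof.** *Step 1: a random direction.* We define a random unit vector $\xi\in\mathbb R^D$ by listing its outcomes. For each $j$, take $\omega_j/\|\omega_j\|$ and all vectors obtained from it by changing the signs of nonzero entries. Give each of them probability $c_1\kappa_j$. The unchanged vector carries the label $j$, and the others are unlabelled.

These outcomes contribute a diagonal matrix to $\mathbb E\xi\xi^{\mathsf T}$. By property 1, its entries are at most $1/D$ when $c_1$ is a small constant. Add unlabelled coordinate vectors so that $\mathbb E\xi\xi^{\mathsf T}=I/D$. Taking traces shows that the probabilities sum to $1$.

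*Step 2: a random offset.* Put $W=4\sqrt k$. For an unlabelled outcome, let $p(z)=z^2/(2W)$. For the outcome labelled $j$, let

$$p(z)=\frac{z^2}{2W}+\frac{c_2}{q^2}\cos(\|\omega_j\|z+b_j).$$

Choose the constant $c_2>0$ so that the first and second derivatives of the cosine term are at most $1/2$ and $1/(2W)$ in absolute value. Then $p$ is strictly convex. The interval $J=\{z:|p'(z)|\le1\}$ contains $[-W/2,W/2]$ and lies in $[-3W/2,3W/2]$.

Given the outcome, draw $s$ from $J$ with density $p''/2$. This is a probability density, and it is bounded by a constant. On $J$, the function $z\mapsto\mathbb E|z-s|$ has derivative $p'(z)$. Outside $J$, it continues along its tangents. By convexity it is at most $p(z)+\mathbb E|s|-p(0)$, with equality on $J$. Averaging over the outcomes gives

$$\mathbb E|\langle\xi,\theta\rangle-s|\le C_0+\frac{\|\theta\|^2}{2WD}+\frac{c_1c_2}{q^2}\Psi(\theta),\tag{5}$$

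where $C_0$ is independent of $\theta$ and $|C_0|=O(1)$. Equality holds on $[0,2]^D$, since there $|\langle\xi,\theta\rangle|\le W/2$.

*Step 3: fixing the norm of $\theta$.* Below, $\pm$ denotes an independent uniform sign. Put $X_1=\pm(-s,\sqrt D\,\xi)$. Since $\mathbb E\xi\xi^{\mathsf T}=I/D$, we have $\mathbb E\langle X_1,u\rangle^2=O(1)$ for all unit vectors $u$.

All our distributions are symmetric, so we may write $u=(\cos\varphi,v)$ with $0\le\varphi\le\pi/2$ and $\|v\|=\sin\varphi$. For $\varphi<\pi/2$, put $\theta=\sqrt D\,v/\cos\varphi$. Then (5) becomes

$$\mathbb E|\langle X_1,u\rangle|\le S(\varphi)+\frac{c_1c_2}{q^2}\Psi(\theta)\cos\varphi,\qquad S(\varphi)=C_0\cos\varphi+\frac{\sin^2\varphi}{2W\cos\varphi}.\tag{6}$$

For a large constant $M$, let $A_\pm=(M\pm S'(\pi/4))/\sqrt2\ge1$. Put $X_2=\pm(A_+,0)$ and $X_3=(0,\sqrt{\pi/2}\,A_-g)$, where $g$ is a standard Gaussian vector in $\mathbb R^D$. Then

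$$\mathbb E|\langle X_2,u\rangle|+\mathbb E|\langle X_3,u\rangle|=M\cos(\varphi-\tfrac\pi4)-S'(\tfrac\pi4)\sin(\varphi-\tfrac\pi4).\tag{7}$$

Let $Y$ be the uniform mixture of $X_1,X_2,X_3$, and define

$$F(u,t)=\mathbb E|\langle Y,u\rangle-t|,\qquad F_0=(M+S(\pi/4))/3.$$

The sum of $S$ and (7) has derivative zero at $\pi/4$. For large $M$ it is concave on $[\pi/6,\pi/3]$, so it is at most $3F_0$ there. Outside that interval, $3F(u,0)\le M\cos(\pi/12)+O(1)$, with the last term independent of $M$. We fix $M$ so large that also $F(u,0)\le F_0-1$ outside the interval.

If the formula is satisfiable, take $\theta$ from property 3. It corresponds to $u=(1,\theta/\sqrt D)/\sqrt2$, for which $\varphi=\pi/4$ and (6) is an equality. Hence

$$F(u,0)\ge F_0+\Omega(q^{-2}).\tag{8}$$

If the formula is $\gamma$-unsatisfiable, we claim that for all $u$ and $t$,

$$F(u,t)\le F_0+O(t^2),\qquad F(u,t)\le|t|+O(1/|t|)\quad(t\ne0).\tag{9}$$

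Let $Z=\langle Y,u\rangle$. By symmetry, $F(u,t)=\mathbb E\max\{|Z|,|t|\}$. This is at most $|t|+\mathbb EZ^2/(4|t|)$, which proves the second bound.

For the first bound, suppose that $\varphi\notin[\pi/6,\pi/3]$. Then $F(u,t)\le F_0-1+|t|\le F_0+t^2$. Suppose instead that $\varphi\in[\pi/6,\pi/3]$. Then $F(u,0)\le F_0$ by (6) and property 2. The projections of $X_1$ and $X_3$ onto $u$ have bounded densities, and $|\langle X_2,u\rangle|\ge1/2$. Thus $\Pr(|Z|<|t|)=O(|t|)$, and

$$F(u,t)\le F(u,0)+|t|\Pr(|Z|<|t|)\le F_0+O(t^2).$$

*Step 4: excluding nonzero thresholds.* Let $X$ equal $Y$ with a small constant probability $\eta$, and let it be a standard Gaussian vector otherwise. Put

$$H(u,t)=\mathbb E|\langle X,u\rangle-t|=(1-\eta)\psi(t)+\eta F(u,t),$$

$$H_0=(1-\eta)\psi(0)+\eta F_0,\qquad V=\mathbb E\|X\|^2-H_0^2.$$

Here $H_0=\psi(0)+O(\eta)$. The implied constants in this step do not depend on $\eta$.

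Suppose that the formula is $\gamma$-unsatisfiable. For $|t|\le1$, we have $0\le\psi(t)-\psi(0)=O(t^2)$, and (9) gives $H(u,t)\le H_0+\psi(t)-\psi(0)+O(\eta t^2)$. Squaring and applying Lemma 5.2,

$$H(u,t)^2-H_0^2\le\psi(t)^2-\psi(0)^2+O(\eta t^2)\le(1-c_0+O(\eta))t^2.$$

For $|t|\ge1$, we have $|t|\le\psi(t)\le2|t|$, and (9) gives $H(u,t)\le\psi(t)+O(\eta/|t|)$. Therefore

$$H(u,t)^2-t^2\le\psi(t)^2-t^2+O(\eta)\le H_0^2-c_0+O(\eta).$$

For small $\eta$, both cases yield $H(u,t)^2-t^2\le H_0^2$. Lemma 5.1 gives $\operatorname{opt}(X)\ge V$.

If the formula is satisfiable, (8) and Lemma 5.1 give $\operatorname{opt}(X)\le V-c/q^2$. The bounds on $V$ and $\mathbb E\|X\|^4$ hold because each component of the mixture has fourth moment $O(D^2)$. □

Sampling turns the distribution into an unweighted input.

**Lemma 5.5.** *There is a constant $c'\in(0,1]$ with the following property. If $d=D+1$ and $\varepsilon\le c'/(dq^2)$, then a $(1+\varepsilon)$-approximate clustering of $n=(dq)^{O(1)}$ random points in $\mathbb R^d$ distinguishes satisfiable from $\gamma$-unsatisfiable formulas with probability at least $0.99$. The points are generated in time polynomial in $q$ and the size of the formula.*

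**Proof.** Let $\Gamma=(dq)^C$ for a large constant $C$. Round the coordinates of $X$ to precision $1/\Gamma$, and replace $X$ by $0$ when $\|X\|>\Gamma$. The resulting vector $X'$ satisfies $\mathbb E\|X-X'\|^2=O(d^2/\Gamma^2)$. All parameters of $X$ are explicit, and $s$ can be drawn by inverting $p'$ with bisection. So $X'$ can be sampled within the same error using $O(\log\Gamma)$-bit numbers, and $V$ can be computed to within $1/\Gamma$.

By the triangle inequality in $L^2$,

$$\big|\sqrt{\operatorname{opt}(X)}-\sqrt{\operatorname{opt}(X')}\big|=O(d/\Gamma).$$

For $X'$ and for any sample from it, optimal centers lie in the ball of radius $2\Gamma$. There the cost of a point is $O(\Gamma^2)$ and is $O(\Gamma)$-Lipschitz in the centers. A net of mesh $\Gamma^{-2}$ for the pairs of centers has $e^{O(d\log\Gamma)}$ elements. Hoeffding's inequality and a union bound show that $n=\Gamma^{O(1)}$ independent samples satisfy

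$$|\Delta_O/n-\operatorname{opt}(X)|\le c/(4q^2)$$

with probability at least $0.99$.

Choose $c'$ so that $\varepsilon V\le c/(4q^2)$. The approximate cost divided by $n$ is then at most $V-c/(2q^2)$ for a satisfiable formula. It is at least $V-c/(4q^2)$ for a $\gamma$-unsatisfiable one. □

### 5.3. The lower bound

Call an integer-valued function $R$ *regular* if it is nondecreasing, is computable in time polynomial in $d$, and satisfies $\log R(d+1)/\log R(d)\to1$. Examples, beyond any initial range, are constants greater than $1$, $\lceil\log d\rceil$, $d^{10}$ and $2^d$. Logarithms below are binary.

**Theorem 5.6.** *Assume randomized Gap-SETH. For every $\delta\in(0,1/2)$ there is $R_0$ such that the following holds for every regular $R\ge R_0$. With $\varepsilon=1/(dR(d))$, no randomized algorithm finds a $(1+\varepsilon)$-approximate 2-means clustering, for all $d$ and with probability at least $2/3$, in time*

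$$(nd)^{O(1)}\,(\varepsilon d)^{-(1/2-\delta)d}.$$

**Proof.** Take $k$ and $\gamma$ from the hypothesis for $\delta$, and put $\alpha=\delta/4$.

Given a formula on $N$ variables, sample $CN$ of its clauses independently, where $C=\lceil8/\gamma\rceil$. Satisfiability is preserved. By a Chernoff bound, a $\gamma$-unsatisfiable formula becomes $\gamma/2$-unsatisfiable except with probability $2^Ne^{-N}$. At most $\alpha N$ variables occur more than $K=\lceil kC/\alpha\rceil$ times. We try all assignments to those variables, keeping the clauses that become constant.

Choose $w$ with $w/(w+1)\ge1-\alpha/2$. Let $c'$ be the constant of Lemma 5.5 for $\gamma/2,k,K,w$. Let $L(d)$ be the largest integer for which $q=2^{(w+1)L(d)}$ satisfies $q^2\le c'R(d)$. If $R_0$ is large enough, then

$$\tfrac{1-\alpha}2\log R(d)\le wL(d)\le\tfrac12\log R(d).$$

Take the least $d$ with $(d-2)wL(d)\ge N$. Then $d\to\infty$ as $N\to\infty$. Minimality and regularity give

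$$\frac d2\log R(d)\le\frac{(1+o(1))N}{1-\alpha}.\tag{10}$$

Pad each restricted formula to $(d-2)wL(d)$ variables. For large $N$ this number is at most $2N\le CN$, so Section 5.2 applies with $D=d-1$. Moreover $\varepsilon=1/(dR(d))\le c'/(dq^2)$, and (10) gives $n=(dq)^{O(1)}=2^{o(N)}$.

Suppose that the stated algorithm exists. Apply Lemma 5.5 to each restricted formula, taking a majority over $O(N)$ repetitions, and accept if any of them is declared satisfiable. This decides the original gap problem with bounded error. By (10), the total time is at most

$$2^{\left(\alpha+\frac{1-2\delta}{1-\alpha}+o(1)\right)N}\le2^{(1-3\delta/2+o(1))N},$$

which contradicts the hypothesis. □
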